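# A Short Proof of the Data Dependent Regret Bound for Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Putta and Agrawal (2025) proved that their algorithm for Online Portfolio Selection (OPS), LB-AdaCurv ONS, has regret $O(\min(nR\log T,\sqrt{nT\log T}))$ on $n$ assets and $T$ periods. Here $R$ is the largest ratio between two returns of the same period, and the algorithm is not told its value. We give a self-contained proof of this theorem in about one page, for the same algorithm and with slightly better constants. The proof uses no general regret inequality, no self-concordance and no auxiliary regularization parameter. The worst-case bound comes from keeping a single coordinate of the log-barrier, and one scalar inequality supplies every curvature estimate.

The argument has two short by-products. The logarithmic bound survives a few periods with arbitrary returns, and the same steps bound the regret of an investor who has predicted returns.

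**Keywords:** Online Portfolio Selection, Data-dependent regret bounds, Log-barrier, Online Newton step, Follow the regularized leader.

## 1. Introduction

In the OPS problem of Cover (1991), an investor reinvests all of her wealth in $n$ assets over $T$ periods. Nothing is assumed about how the market produces its returns.

---

**Online Portfolio Selection - Interaction Protocol:**

**for** $t=1$ *to* $T$ **do**

$\quad$ Investor commits to a portfolio $w_t$ in the probability simplex $\Delta_n$

$\quad$ Market announces a non-zero vector of returns $r_t\in\mathbb R^n_+$

$\quad$ Wealth is multiplied by $r_t^\top w_t$

**end**

---

With the cost $f_t(w)=-\log(r_t^\top w)$, her shortfall in log-wealth against a fixed portfolio $w$ is the regret
$$\mathcal R_T(w)=\sum_{t=1}^T\big(f_t(w_t)-f_t(w)\big).$$
One measure of the difficulty of a market is $R=\max_{t,i,j}r_t(i)/r_t(j)$, with $R=\infty$ if some return is zero. The main theorem of Putta and Agrawal (2025, Theorem 3) says that a single algorithm has logarithmic regret when $R$ is bounded and square-root regret in every market. Our purpose is to prove this theorem simply.

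### 1.1. Notation

We write $\Delta_n^\circ$ for the portfolios with positive entries, $\mathbf 1$ for the all-ones vector and $\circ$ for the entrywise product. For a convex function $G$, let $\mathrm B_G(x\|y)=G(x)-G(y)-\nabla G(y)^\top(x-y)$. The log-barrier is $F(x)=-\sum_i\log(n\,x(i))$. It is non-negative on $\Delta_n$ by the AM-GM inequality, and
$$\mathrm B_F(x\|y)=\sum_{i=1}^n\phi\Big(\frac{x(i)}{y(i)}\Big),\qquad\text{where}\quad\phi(v)=v-1-\log v\ \ge 0 .$$

## 2. Prior Works and Our Contributions

### 2.1. Worst-Case Regret Bounds

Cover's Universal Portfolio attains the optimal regret $O(n\log T)$. Jézéquel et al. (2022) reach this rate at a much lower cost, and a preprint of Jouanne et al. (2026) does so with a cost per period independent of $T$. Tsai et al. (2023a) prove the bound $2+n\log T+2\sqrt{nT\log T}$, for $T>n$, for log-barrier mirror descent with a fixed learning rate. Their proof combines self-concordance with relative smoothness (Bauschke et al., 2017). These results concern other algorithms and do not imply the theorem studied here.

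### 2.2. Data-dependent Regret Bounds

The Online Newton Step (ONS) of Hazan et al. (2007) has regret $O(nR\log T)$ when it is tuned with knowledge of $R$. Tsai et al. (2023b) obtain small-loss and gradual-variation bounds for arbitrary returns, using Follow The Regularized Leader (FTRL) with self-concordant regularizers. LB-AdaCurv ONS combines ONS, the log-barrier and the AdaFTRL learning rate of Orabona and Pál (2018).

The original proof is the only analysis of LB-AdaCurv ONS that we know. Table 1 shows what replaces each of its parts. Our proof, in Appendix A, invokes none of the results in the left column.

Table 1: Ingredients of the two proofs

| Putta and Agrawal (2025) | This paper |
|---|---|
| Optimistic FTRL inequality with mixed Bregmans, specialized twice (their Lemmas 22 and 23, Theorem 12, Corollaries 13 and 14) | The stability term equals the drop in a minimum, Equation (4) |
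| Self-concordance, local norms and Fenchel duality (their Lemmas 18 and 19) | One coordinate of the barrier, Equation (6) |
| General AdaFTRL tuning lemma (their Lemma 15) | A difference of squares, Equation (7) |
| Auxiliary ridge parameter with a movement cost, chosen separately for $\epsilon=0$ and $\epsilon=1$ | Not needed, as the barrier supplies the ridge |
| Surrogate and elliptical potential bounds (their Lemma 1, Corollary 20, Lemmas 24 and 25) | Retained and proved in place, Equations (2) and (8) |

### 2.3. Sources of the Techniques

The individual tools are known, and our contribution is the short route through them. Tracking the minimum of the regularized objective is the usual analysis of FTRL (McMahan, 2017; Orabona, 2019). Squaring the accumulated stability terms comes from AdaHedge (de Rooij et al., 2014), and telescoping log-determinants appear in Azoury and Warmuth (2001) and Hazan et al. (2007). The original proof also uses these last two devices. We keep its plan of shrinking the comparator and then bounding one sum in two ways.

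Lemma 1(a) is a rescaled form of Putta and Agrawal (2022, Corollary 7). Scalar maximizations like Lemma 1(b) are common in bandit problems; see Tsuchiya et al. (2023, Appendix E). Our one-coordinate estimate does the job that relative smoothness does in Tsai et al. (2023a). The barrier's curvature is also used to keep a determinant away from zero in Jouanne et al. (2026).

## 3. The Adaptive Curvature Surrogate

We need one lower bound on $\phi$ and one consequence of it.

**Lemma 1** *(a) If $c\ge1$ and $0<v\le c$, then $\phi(v)\ge\dfrac{(v-1)^2}{2c}$.*

*(b) If $\lambda>1$ and $a\le 1$, then $a(v-1)-\lambda\phi(v)\le\dfrac{a^2}{2(\lambda-1)}$ for all $v>0$.*

For $w_t\in\Delta_n^\circ$, define
$$y_t=\frac{r_t^\top w_t}{\max_i r_t(i)},\qquad z_t(x)=\frac{r_t^\top x}{r_t^\top w_t}-1,\qquad \ell_t(x)=-z_t(x)+\frac{y_t}{2}z_t(x)^2. \tag{1}$$
Note that $z_t(x)=\nabla f_t(w_t)^\top(w_t-x)$. The surrogate of Putta and Agrawal is $\tilde f_t=f_t(w_t)+\ell_t$. Since $1+z_t(x)\le1/y_t$ on the simplex, Lemma 1(a) with $c=1/y_t$ gives
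$$f_t(x)-f_t(w_t)=-z_t(x)+\phi(1+z_t(x))\ \ge\ \ell_t(x)\qquad\text{for all }x\in\Delta_n^\circ. \tag{2}$$

## 4. LB-AdaCurv ONS

Algorithm 1 is that of Putta and Agrawal (2025). We have only written $\lambda_t$ for their $1/\eta_t$ and dropped the additive constants $f_t(w_t)$ from the surrogates. They call the case $\epsilon=0$ LB-AdaCurv FTAL.

---

**Algorithm 1:** LB-AdaCurv ONS

Input: $\epsilon\ge0$. Set $\alpha=n\log T$, $S_0=0$ and $\lambda_0=2$.

**for** $t=1$ *to* $T$ **do**

$\quad$ Play the minimizer $w_t$ over $\Delta_n$ of $\ \Phi_{t-1}(x)=\sum_{s<t}\ell_s(x)+\frac\epsilon2\|x\|_2^2+\lambda_{t-1}F(x)$

$\quad$ Observe $r_t$, form $\ell_t$ by Equation (1), and compute
$$M_t=\sup_{x\in\Delta_n}\Big[z_t(x)-\sum_{s\le t}\mathrm B_{\ell_s}(x\|w_t)-\frac\epsilon2\|x-w_t\|_2^2-\lambda_{t-1}\mathrm B_F(x\|w_t)\Big] \tag{3}$$

$\quad$ Set $S_t=S_{t-1}+M_t$ and $\lambda_t=2+S_t/\alpha$

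**end**

---

The barrier is infinite on the boundary, so $w_t\in\Delta_n^\circ$ and all optimizations may be taken over $\Delta_n^\circ$. The bracket in Equation (3) vanishes at $x=w_t$. Hence $M_t\ge0$ and $2=\lambda_0\le\lambda_1\le\cdots$.

**Theorem 2** *Let $T\ge2$ and $\epsilon\ge0$. For all non-zero $r_1,\dots,r_T\in\mathbb R_+^n$ and all $w\in\Delta_n$, Algorithm 1 satisfies*
$$\mathcal R_T(w)\le2+\frac\epsilon2+2n\log T+\min\Big(nR\log\Big(1+\frac{RT}2\Big),\ 2\sqrt{nT\log T}\Big).$$

Both bounds of the original theorem follow, with their constants.

**Corollary 3 (Putta and Agrawal, 2025, Theorem 3)** *In the same setting, $\epsilon=1$ gives*
$$\mathcal R_T(w)\le\frac52+2n\log T+\min\Big(nR\log(1+RT),\ 2+2\sqrt{2nT\log T}\Big),$$
*and $\epsilon=0$ gives*
$$\mathcal R_T(w)\le2+2n\log T+\min\Big(2R+nR\log(1+T^2),\ 2+2\sqrt{2nT\log T}\Big).$$

The condition $T\ge2$ is implicit in the original proof, which uses $1/T\le1/2$. It cannot be dropped: if $T=1$ and $r_1$ is a basis vector, the regret is $\log n$, while both bounds are at most $9/2$.

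## 5. More Data-Dependent Regret Bounds

The results of this section are not needed for Theorem 2 or Corollary 3.

### 5.1. Markets with a Few Extreme Periods

A single zero return makes $R$ infinite. Our estimates hold period by period, so they show that the algorithm pays little for such an event.

**Theorem 4** *In the setting of Theorem 2, let $K_\rho$ be the number of periods with $\max_i r_t(i)>\rho\min_i r_t(i)$. For every $\rho\ge0$,*
$$\mathcal R_T(w)\le2+\frac\epsilon2+2n\log T+n\rho\log\Big(1+\frac{\rho T}2\Big)+2\sqrt{nK_\rho\log T}.$$

The two branches of Theorem 2 are the cases $\rho=R$ and $\rho=0$. Unlike the outlier-robust regret of van Erven et al. (2021), the regret here includes the extreme periods.

### 5.2. OPS with Predicted Returns

Suppose that before period $t$ the investor receives a distribution $D_t$ on non-zero return vectors. Let $U$ be a concave, increasing and differentiable utility with $C=1+\sup_{x>0}xU'(x)<\infty$. Assume that $m_t(x)=-\mathbb E_{r\sim D_t}[U(r^\top x)]$ is finite for positive $x$. The Optimistic Expected Utility LB-FTRL algorithm of Putta and Agrawal, with initial barrier weight $b$, is
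$$w_t=\arg\min_{x\in\Delta_n}\Big[-\sum_{s<t}z_s(x)+\lambda_{t-1}F(x)+m_t(x)\Big],\qquad\lambda_t=b+\frac1\alpha\sum_{s\le t}M_s,$$
$$M_t=\sup_{x\in\Delta_n}\Big[z_t(x)+\nabla m_t(w_t)^\top(x-w_t)-\lambda_{t-1}\mathrm B_F(x\|w_t)\Big].$$

**Theorem 5** *Let $T\ge2$, $b\ge\max(2,C)$ and $a_t=\frac{r_t\circ w_t}{r_t^\top w_t}-\mathbb E_{r\sim D_t}[U'(r^\top w_t)\,r\circ w_t]$. For all $w\in\Delta_n$,*
$$\mathcal R_T(w)\le2+bn\log T+2\sqrt{n\Big(\sum_{t=1}^T\|a_t\|_2^2\Big)\log T}.$$

The proof of Theorem 4 in Putta and Agrawal (2025) works with $b=2C$. For that tuning, Theorem 5 implies all three of their bounds, since $\|a_t\|_2\le C$. Their pseudocode instead lists $b=C$ with $\lambda_0=2$. We cover that version for logarithmic utility, where $C=2$, and make no claim about it for other values of $C$.

## 6. Conclusion

The regret of LB-AdaCurv ONS is at most $2+\epsilon/2+2n\log T+2S_T$. Each period adds at most $n\log T$ to $S_t^2$, and it adds to $S_t$ at most $R/2$ times the growth of a log-determinant. These three facts prove the theorem. Because the last two hold period by period, different periods may be charged to different estimates.

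## Appendix A. Proofs from Section 3 and Section 4

**Proof of Lemma 1** (a) The value $\phi(v)=\int_1^v\frac{s-1}{s}\,ds$ is the integral of $|s-1|/s$ over the interval between $1$ and $v$, and $s\le c$ on that interval.

(b) The left side is concave in $v$ and is largest at $v=\lambda/(\lambda-a)$. At this point (a) applies with $c=\lambda/(\lambda-1)$, and bounds it by $a(v-1)-\frac{\lambda-1}2(v-1)^2\le\frac{a^2}{2(\lambda-1)}$. ∎

**Proof of Theorem 2** Rescaling $r_t$ changes neither the algorithm, the regret nor $R$. So assume $\max_ir_t(i)=1$. Then $y_t=r_t^\top w_t$ and $1/y_t\le R$.

*Step 1: the regret is controlled by $S_T$.* The point $w_t$ minimizes $\Phi_{t-1}$ in the relative interior of the simplex, so $\mathrm B_{\Phi_{t-1}}(x\|w_t)=\Phi_{t-1}(x)-\min\Phi_{t-1}$ for $x\in\Delta_n^\circ$. Also $z_t(x)-\mathrm B_{\ell_t}(x\|w_t)=-\ell_t(x)$. The bracket in Equation (3) is therefore $-\ell_t(x)-\mathrm B_{\Phi_{t-1}}(x\|w_t)$, and
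$$M_t=\min\Phi_{t-1}-\min(\Phi_{t-1}+\ell_t). \tag{4}$$
Since $F\ge0$ and $\lambda_t\ge\lambda_{t-1}$, we have $\Phi_t\ge\Phi_{t-1}+\ell_t$. Thus $\min\Phi_t\ge\min\Phi_{t-1}-M_t$, and $\Phi_0\ge0$ gives $\Phi_T\ge-S_T$.

Take $u=(1-\frac1T)w+\frac1{nT}\mathbf 1$. Then $F(u)\le\alpha$ and $f_t(u)\le f_t(w)+\log\frac T{T-1}\le f_t(w)+\frac2T$. By Equation (2) and $\lambda_T\alpha=2\alpha+S_T$,
$$\mathcal R_T(w)\le2-\sum_{t=1}^T\ell_t(u)=2+\frac\epsilon2\|u\|_2^2+\lambda_TF(u)-\Phi_T(u)\le2+\frac\epsilon2+2\alpha+2S_T. \tag{5}$$

*Step 2: $S_T\le\sqrt{\alpha T}$.* Given $x\in\Delta_n^\circ$, let $v=\max_ix(i)/w_t(i)$. Returns are non-negative, so $z_t(x)\le v-1$. The coordinate attaining the maximum gives $\mathrm B_F(x\|w_t)\ge\phi(v)$. Drop the other terms of Equation (3) and use Lemma 1(b):
$$M_t\le\sup_{v>0}\big[v-1-\lambda_{t-1}\phi(v)\big]\le\frac1{2(\lambda_{t-1}-1)}=\frac{\alpha}{2S_{t-1}+2\alpha}. \tag{6}$$
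In particular $M_t\le\frac12\le2\alpha$, so
$$S_t^2-S_{t-1}^2=M_t(2S_{t-1}+M_t)\le\alpha. \tag{7}$$
Summing over $t$ proves the claim.

*Step 3: $2S_T\le nR\log(1+RT/2)$.* Let $A_t=2I+\sum_{s\le t}r_sr_s^\top/y_s$, and note that $r_sr_s^\top/y_s$ is the Hessian of $\ell_s$. Write $d=x-w_t$. Lemma 1(a) with $c=1/w_t(i)$ gives $\mathrm B_F(x\|w_t)\ge\sum_i\frac{d(i)^2}{2w_t(i)}\ge\frac12\|d\|_2^2$. Since $\lambda_{t-1}\ge2$, the bracket in Equation (3) is at most $r_t^\top d/y_t-\frac12d^\top A_td$. Maximizing over $d\in\mathbb R^n$,
$$M_t\le\frac{r_t^\top A_t^{-1}r_t}{2y_t^2}=\frac1{2y_t}\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le\frac R2\log\frac{\det A_t}{\det A_{t-1}}. \tag{8}$$
The equality is the identity $\det(A-pp^\top)=(1-p^\top A^{-1}p)\det A$ with $A=A_t$ and $p=r_t/\sqrt{y_t}$. The last inequality uses $1-s\le-\log s$. Now sum over $t$, with $\det A_0=2^n$ and $\det A_T\le(\operatorname{tr}A_T/n)^n\le(2+RT)^n$.

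Substituting Steps 2 and 3 into Equation (5) proves the theorem. ∎

**Proof of Corollary 3** Only the entry $2R+nR\log(1+T^2)$ needs comment. If $R\le2T$, it is at least $nR\log(1+RT/2)$. If $R>2T$, it is at least $T+n\log T\ge2\sqrt{nT\log T}$. ∎

## Appendix B. Proofs from Section 5

**Proof of Theorem 4** Let $E$ be the set of periods counted by $K_\rho$, and let $S_t'=\sum_{s\le t,\,s\in E}M_s\le S_t$. For $t\in E$, Equation (7) gives
$$(S_t')^2-(S'_{t-1})^2=M_t(2S'_{t-1}+M_t)\le\alpha.$$
Hence $\sum_{t\in E}M_t\le\sqrt{\alpha K_\rho}$.

For $t\notin E$ we have $1/y_t\le\rho$. Drop the terms $\mathrm B_{\ell_s}$ with $s\in E$ from Equation (3), and repeat Step 3 with $A_t=2I+\sum_{s\le t,\,s\notin E}r_sr_s^\top/y_s$. This gives $2\sum_{t\notin E}M_t\le n\rho\log(1+\rho T/2)$. Insert both sums in Equation (5). ∎

**Proof of Theorem 5** Let $S_t=\sum_{s\le t}M_s$ and $\Phi_t=-\sum_{s\le t}z_s+\lambda_tF$. As before, $M_t\ge0$. The bound $0\le U'(r^\top x)r(i)\le(C-1)/x(i)$ allows us to differentiate $m_t$ under the expectation. Since $w_t\in\Delta_n^\circ$ minimizes $\Phi_{t-1}+m_t$, every $x\in\Delta_n^\circ$ satisfies
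$$\Phi_t(x)\ge\Phi_{t-1}(x)-z_t(x)=\Phi_{t-1}(w_t)-\nabla m_t(w_t)^\top(x-w_t)+\lambda_{t-1}\mathrm B_F(x\|w_t)-z_t(x)\ge\min\Phi_{t-1}-M_t.$$
So $\Phi_T\ge-S_T$. Equation (2) gives $f_t(u)-f_t(w_t)\ge-z_t(u)$, and the computation in Equation (5) becomes
$$\mathcal R_T(w)\le2+b\alpha+2S_T.$$

With $v_i=x(i)/w_t(i)$, the bracket defining $M_t$ is $\sum_i[a_t(i)(v_i-1)-\lambda_{t-1}\phi(v_i)]$. The vector $a_t$ is a probability vector minus a non-negative vector whose entries sum to at most $C-1$. Hence $a_t(i)\le1$ and $\|a_t\|_2^2\le1+(C-1)^2\le2(b-1)^2$. By Lemma 1(b) and $\alpha\ge\log2>\frac12$,
$$M_t\le\frac{\|a_t\|_2^2}{2(\lambda_{t-1}-1)}\le b-1\le2\alpha(b-1).$$
It follows that
$$S_t^2-S_{t-1}^2=M_t(2S_{t-1}+M_t)\le2\alpha(\lambda_{t-1}-1)M_t\le\alpha\|a_t\|_2^2.$$
Summing gives $S_T\le\sqrt{\alpha\sum_t\|a_t\|_2^2}$, which completes the proof. ∎
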